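\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{Provable Learning of Fully Connected Deep Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that almost every fully connected generative net with $\pm1$ weights and logarithmic depth can be learned in polynomial time from unlabeled samples of its bottom layer. Each layer has $n$ binary nodes, which are threshold gates or the logistic gates of a sigmoid belief net. Neither the edges nor the activations are sparse, and the layers do not expand. All weights are recovered exactly, up to relabeling the hidden nodes. Logarithmic depth is optimal for algorithms that use moments of bounded degree to inverse polynomial accuracy.

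The algorithm works layer by layer, but it never infers the hidden values behind a sample, which in this model can be impossible. It infers their \emph{moments} instead, to any inverse polynomial accuracy. The analysis also shows that the fourth cumulant tensor of a layer stays bounded at every polynomial depth.
\end{abstract}

\section{Introduction}

Must a deep generative net be sparse, or reversible, in order to be learnable? Arora, Bhaskara, Ge and Ma~\cite{ABGM} showed how to recover a random multilayer threshold net from samples of its bottom layer. Their nets are sparse in two ways. The degree is $d=n^{\gamma}$ with $\gamma\le 1/5$, and few nodes of each hidden layer are active. The active fraction grows by a factor $d/2$ per layer, so the depth is $O(\log n/\log d)$, a constant for polynomial degree. Sparsity makes every layer a denoising autoencoder. Once a layer has been learned, each sample can be decoded into the hidden vector that produced it, and these vectors are the data for the next layer. Their paper ends by asking for provable layerwise learning under weaker assumptions.

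We consider the opposite extreme. Every node is joined to every node of the layer above, about half of the nodes are on, and all layers have the same width. Every step of the earlier method fails here. All pairs of nodes have the same parents, so there is no graph to reconstruct. The nodes of a hidden layer are dependent, and their covariance is at constant spectral distance from the identity. Most seriously, one layer can destroy $\Omega(n)$ bits of its input, so no encoder exists even when the weights are known.

We prove that such nets can nevertheless be learned exactly in polynomial time, at every depth $O(\log n)$ (Theorem~\ref{thm:main}). The proof establishes three properties of random dense nets.
(a) The low-degree moments of a hidden layer can be computed to any inverse polynomial accuracy through $O(\log n)$ known layers (Sections~\ref{sec:decode} and~\ref{sec:layerwise}).
(b) One random layer can be learned from the moments of its output, under any unknown input distribution that obeys a few norm bounds (Section~\ref{sec:single}).
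(c) Every layer of a random net obeys those bounds, with constants independent of the depth (Section~\ref{sec:corr}).
We also show that the depth cannot be improved by any method based on such moments (Section~\ref{sec:lower}).

\medskip\noindent{\bf Context.}
Later guarantees for learning multilayer generative models use sparsity~\cite{AL} or a tree structure~\cite{Mossel,RDKL}. Other algorithms treat shallow models, such as noisy-or nets~\cite{AGMR}, ReLU layers~\cite{WDS} and polynomial maps of a Gaussian~\cite{CLLZ}. With worst-case weights, even one hidden layer is hard for statistical query algorithms~\cite{CLL}. Guarantees for inverting a \emph{known} random generator typically need expanding layers~\cite{LJDD}. We know of no earlier published polynomial-time algorithm for the model studied here, even with two hidden layers.

Das, Gollapudi, Kumar and Panigrahy~\cite{DGKP} study fully connected random sign nets with labeled examples and one output bit. They prove a statistical query lower bound that is exponential in the depth. We use two of their ideas: the inner product of two inputs evolves as a contracting Markov chain, and the product of the weight matrices is a weak linear proxy for the net.

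Several other ingredients have precedents. Jaffe et al.~\cite{JWCKN} observed that binary latent variables give tensor eigenvectors however they are correlated. Their observations are linear, and their algorithm takes exponential time in general. Halpern, Horng and Sontag~\cite{HHS} recover latent moments when each latent variable has an anchor. Our use of Gaussian contractions follows~\cite{MSS,SS}, with the shift argument from the proof of the dual Sudakov inequality~\cite{LT}. Removing bias by making derivatives vanish is the principle behind higher-order orthogonal moments~\cite{MSZ}. Rounding to a randomly shifted grid is standard in work on replicability~\cite{ILPS}.

\section{Definitions and Results}\label{sec:defs}

The net has layers $h^{(\ell)},\dots,h^{(0)}\in\{\pm1\}^n$, and only $h^{(0)}$ is observed. The top layer $h^{(\ell)}$ is uniform. Given $h^{(i)}$, the nodes of $h^{(i-1)}$ are independent, with
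\[
\E\big[h^{(i-1)}_a \mid h^{(i)}\big]=\sigma\big((W_ih^{(i)})_a\big).
\]
In a \emph{threshold net}, $\sigma=\sgn$ with $\sgn(0)=0$, so each node is a threshold gate that breaks ties with a fair coin. In a \emph{sigmoid belief net}~\cite{Neal}, $\sigma(s)=\tanh(\beta s/\sqrt n)$ for an arbitrary constant $\beta>0$. All results hold for both. The learner knows $n,\ell$ and $\sigma$. The width $n$ is large and even.\footnote{For odd $n$ the weights of a threshold net are not identifiable. With $u_0=(-1)^{(n-1)/2}u_1\cdots u_n$, the majority of any $n$ of the signs $u_0,\dots,u_n$ equals $\sgn(u_0+\dots+u_n)$. So a column of $W_\ell$ can be replaced by the entrywise product of all its columns.}

\emph{Random dense net assumption:} the entries of $W_1,\dots,W_\ell\in\{\pm1\}^{n\times n}$ are independent uniform signs. They are drawn once and are the same for all samples.

A \emph{relabeling} permutes the nodes within each hidden layer and flips some of their signs. It does not change the observed distribution.

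\begin{theorem}\label{thm:main}
For every constant $A$ there is an algorithm with running time and sample complexity polynomial in $n$ that does the following. Given samples of $h^{(0)}$ from a random dense net of depth $\ell\le A\log n$, it outputs $W_1,\dots,W_\ell$ exactly, up to relabeling. It succeeds with probability at least $1-1/n$ over the net, the samples and its own coins. If $A\log n<\ell\le n^A$, it recovers the bottom $\lfloor A\log n\rfloor$ matrices with the same guarantee.
\end{theorem}

The theorem also holds when the top layer has any unknown distribution that is $O(1)$-regular in the sense of Definition~\ref{def:regular}. The polynomial is large: our bound on its degree is doubly exponential in $A$.

The algorithm uses the samples only to form the following object.

\begin{definition}
A \emph{$q$-table} for a distribution on $\{\pm1\}^n$ lists every moment $\E\, x^S$ with $|S|\le q$ to additive error at most $n^{-q}$. Here $x^S=\prod_{i\in S}x_i$, and the errors may be adversarial.
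\end{definition}

\begin{theorem}\label{thm:lower}
Fix $q\ge1$ and $A$, and let $k=\lceil 15q\log n\rceil<\ell\le n^A$. Draw two random dense nets that share $W_1,\dots,W_k$ and are otherwise independent. With probability $1-O(1/n)$, the exact output moments of the first form a $q$-table for the second. Hence no procedure that is promised only a $q$-table recovers $W_{k+1}$ with probability more than $O(1/n)$, whatever its running time.
\end{theorem}

\noindent{\bf Algorithmic ideas.}
The algorithm alternates two procedures.
\begin{center}
\fbox{\parbox{0.9\textwidth}{
Estimate a table for $h^{(0)}$. Then, for $i=0,1,2,\dots$:\\
\hspace*{1em}1. Use $W_1,\dots,W_i$ to turn it into a table for $h^{(i)}$ (Section~\ref{sec:decode}).\\
\hspace*{1em}2. Use the table for $h^{(i)}$ to recover $W_{i+1}$ (Section~\ref{sec:single}).}}
\end{center}
Known layers give many nearly unbiased linear estimates of a hidden bit, each very noisy. We feed them into a polynomial that is flat at $\pm1$. The error is then a combination of products of many noise terms. Such a product can be large on one sample, but its average over samples is tiny.

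To learn a new layer with input $x$, we use the identity $x_j^2=1$. It forces a slice of the fourth cumulant tensor to have rank one, however the coordinates of $x$ are correlated. Random contractions find these slices approximately. A slice reveals only a mixture of columns of the weight matrix, and we isolate one column by locating a zero of a characteristic function. The flat polynomial then lets us regress each output on the hidden bits without ever seeing them.

\medskip\noindent{\bf Notation and basic facts.}
Logarithms are natural. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $n^{-\omega(1)}$. We write $X\prec s$ if, for each fixed $\epsilon>0$, $|X|\le n^\epsilon s$ w.o.p. These bounds are uniform, and we take unions of polynomially many without comment. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm.

For one layer, we write $x\sim\mu$ for the input, $w_a$ for the rows of $W$, and $y\sim\nu$ for the output given $W$. Let $C=\E_\mu xx^T$, and let $V=W/\sqrt n$ have rows $v_a$. Since $\sigma$ is odd,
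\[
f_w(x):=\sigma(w\cdot x)=\sum_{|S|\text{ odd}}\gamma_{|S|}\,w^Sx^S,
\qquad \E_w[w\,f_w(x)]=\gamma_1x .
\]
Let $f_w^{[J]}$ be the part with \emph{level} $|S|\in J$, and put $f_a=f_{w_a}$ and $\alpha=\sqrt n\,\gamma_1$. Thus $f_a^{[1]}=\alpha\, v_a\cdot x$, and $\E_\nu y^S=\E_\mu\prod_{a\in S}f_a$. For two inputs $x,x'$ put
\[
\rho=\frac{x\cdot x'}{n},\qquad \bar\rho=|\rho|+n^{-1/2},\qquad
\Phi_J(x,x')=\E_w\big[f^{[J]}_w(x)f^{[J]}_w(x')\big].
\]
We call $\rho$ the \emph{overlap}, and write $\Phi$ when $J$ contains all levels. Let $\delta=(\log n)/\sqrt n$. The law $\mu$ is \emph{$K$-spread} if it is invariant under $x\mapsto-x$ and two independent samples have $|\rho|>\delta$ with probability at most $e^{-(\log^2n)/K}$. We say \emph{spread} when $K=O(1)$. In that case $\E\bar\rho^{\,k}=O(\delta^k)$ for every fixed $k$.

The next three lemmas are proved in the appendix.

\begin{lemma}\label{lem:kernel}
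(a) $\Omega(1)\le\alpha\le0.8$ and $\gamma_3=O(n^{-3/2})$.

(b) If $k\in\{1,3,5\}$ and $J\subseteq[k,n]$, then $\Phi_J=O(\bar\rho^{\,k})$. In particular $\Phi=\alpha^2\rho+O(\bar\rho^{\,3})$.

(c) Pass two inputs with $|\rho|\le\delta$ through the same random layer, with independent coins. For any fixed set $R$ of $\Omega(n)$ nodes, $|\sum_{a\in R}y_ay'_a|\le\delta|R|$ except with probability $e^{-\Omega(\log^2n)}$.
\end{lemma}

A \emph{basic term} is a function of $W$ of the form $\prod_S\E_\mu\big[F_S\prod_{a\in S}f_a^{[J_a]}\big]$. The product is over $O(1)$ disjoint sets $S$ of $O(1)$ rows, and the $F_S$ are fixed functions with $\E_\mu F_S^2\le1$. A \emph{row statistic} is a linear combination of basic terms multiplied by monomials of bounded degree in the entries of $W$. It may have polynomially many coefficients, each polynomially bounded.

\begin{lemma}\label{lem:rows}
Let $\mu$ be spread.

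(a) Suppose all $|F_S|\le1$ and $J_a\subseteq[k_a,n]$ with $k_a\in\{1,3,5\}$. If the \emph{total level} $\sum_ak_a$ is at least $k$, the basic term has second moment $O(\E\bar\rho^{\,k})$.

(b) If a row statistic has $\E X^2\le s^2$, where $s\ge n^{-O(1)}$, then $X\prec s$.

(c) If this $X$ is a function of $r=O(1)$ rows, then w.o.p.\ the sum of $X(w_{a_1},\dots,w_{a_r})^2$ over tuples of distinct indices is at most $(1+o(1))n^rs^2$.

(d) For fixed $F$ with $\E_\mu F^2\le1$ and $k\in\{3,5\}$, we have $\E_\mu[Ff_w^{[\ge k]}]\prec n^{-k/4}$. If $\|C\|=O(1)$, then also $\E_\mu[Ff_w]\prec n^{-1/2}$, and the matrix $Z$ with rows $Z_a=\E_\mu[f_a^{[\ge3]}x]$ has $\|Z\|\prec n^{-1/8}$.
\end{lemma}

\begin{lemma}\label{lem:products}
We have $\|V\|=O(1)$ except with probability $2e^{-n}$. A product of $t\le n^{O(1)}$ independent copies of $V$ has norm $O(1.1^t)$ w.o.p. Both constants are absolute.
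\end{lemma}

\section{Hidden moments can be decoded}\label{sec:decode}

We first check that the hidden vector itself can be out of reach. Let $x$ be uniform and let $y$ be the output of one random layer. The statistic $\|W^Ty\|^2/n$ has mean $n+(n-1)\alpha^2$. If $y$ were independent of $W$, it would be a sum of $n$ independent subexponential variables of mean one. The Donsker--Varadhan inequality, with a small constant $\lambda$, bounds the mutual information by $I(y;W)\ge\lambda(n-1)\alpha^2-O(\lambda^2n)=\Omega(n)$. Both $x$ and $y$ are marginally uniform, so their entropies satisfy
\[
\mathrm H(x\mid y,W)\ge \mathrm H(x)-\mathrm H(y\mid W)=I(y;W)=\Omega(n).
\]
Moments behave very differently.

\begin{theorem}\label{thm:decode}
There is $c>0$, depending only on $\sigma$, such that the following holds for every fixed integer $q\ge2$. Pass a spread law $\mu$ through $k\le c\log n/\log q$ random layers. With probability at least $1-n^{-q}$ over their weights, a $q$-table for $\mu$ can be computed in time $n^{O(q)}$ from these weights and any $100q$-table for the output.
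\end{theorem}

We begin with the flat polynomial. Below, $\omega$ stands for the randomness of one sample (the input and the coins), which is independent of the weights $W$. A prime denotes the value at an independent copy $\omega'$, with the same $W$.

\begin{lemma}\label{lem:flat}
Fix positive integers $D,r$ and $B\ge D+2r$. There is a polynomial $H(U_1,\dots,U_B)$, affine in each $U_l\in\R^D$, with the following property. Let $s(\omega)\in\{\pm1\}^D$ and $F(\omega)\in[-1,1]$, and let $U_l=s+\xi_l(W,\omega)$, where every fixed moment of $\xi_l$ is polynomially bounded. Let $\cG$ be a $\sigma$-field that determines $s,s',F,F'$. Suppose that the $B$ pairs $(\xi_l,\xi'_l)$ are independent given $\cG$, and that w.o.p.
\begin{equation}\label{eq:noise}
\big|\E[\xi_{l,i}\,\xi'_{l,i}\mid\cG]\big|\le n^{-1/8}\qquad\text{for all }l,i.
\end{equation}
Then $\E_W\big(\E_\omega[F\,H(U)]-\E_\omega[F\,s_1\cdots s_D]\big)^2=O(n^{-r/8})$.
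\end{lemma}

\begin{proof}
Let $p$ be the Taylor polynomial of $\prod_{i\le D}(1+t_i)^{-1/2}$ at $0$, of total degree $r-1$. Put
\[
h(u)=u_1\cdots u_D\;p(u_1^2-1,\dots,u_D^2-1).
\]
Without the truncation this would be $\prod_i\sgn u_i$. So for each $s\in\{\pm1\}^D$, the polynomial $h(s+\xi)-s_1\cdots s_D$ has no monomial of degree less than $r$.

Since $\deg h\le B$, there is a unique symmetric polynomial $H$, affine in each argument, with $H(u,\dots,u)=h(u)$. This is the polar form of $h$~\cite{Ramshaw}: replace each monomial $u_{i_1}\cdots u_{i_j}$ by the average of $U_{l_1,i_1}\cdots U_{l_j,i_j}$ over distinct $l_1,\dots,l_j$. By uniqueness the construction commutes with translation. Hence $H(U)-s_1\cdots s_D$ is a sum of $O(1)$ terms $b(s)\prod_{l\in L}\xi_{l,i_l}$ with $|L|\ge r$ and $b(s)=O(1)$. For each such term,
\[
\E_W\Big(\E_\omega\Big[Fb(s)\prod_{l\in L}\xi_{l,i_l}\Big]\Big)^2
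=\E\Big[FF'b(s)b(s')\prod_{l\in L}\E[\xi_{l,i_l}\xi'_{l,i_l}\mid\cG]\Big]=O(n^{-r/8}).
\]
The event that \eqref{eq:noise} fails contributes $n^{-\omega(1)}$, by Cauchy--Schwarz.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decode}]
Number the layers in the order they are computed, $x=x^{(0)},\dots,x^{(k)}=y$. Let $w^{(t)}_a$ be the rows that produce $x^{(t)}$. Take $r=40q$ and $B=81q$, and fix disjoint sets $R_1,\dots,R_B\subseteq[n]$ of size $m=\lfloor n/B\rfloor$. For a node $i$ and a block $l$ define
\[
u_0=e_i,\qquad u_t(a)=\mathbf 1_{a\in R_l}\,\frac{w^{(t)}_a\cdot u_{t-1}}{\gamma_1m},\qquad U_{l,i}=u_k\cdot y .
\]
This is our linear estimate of $x_i$. We verify the hypotheses of Lemma~\ref{lem:flat}. Until $c$ has been chosen, implied constants do not depend on $q$.

Let $\cG$ be generated by the two whole trajectories $(x^{(t)})_t$ and $(x'^{(t)})_t$. By Lemma~\ref{lem:kernel}(c), w.o.p.\ their overlap is at most $\delta$ in absolute value at every layer, and the same holds for the normalized overlap on every block for $t\ge1$. Assume this.

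The likelihood of the trajectories is a product over rows. Therefore \emph{the rows remain independent given $\cG$}. Estimates from different blocks use disjoint sets of rows, so they are conditionally independent.

Consider one layer, with inputs $z,z'$ and outputs $o,o'$. Given $\cG$, row $a$ has density
\[
\frac{(1+o_af_w(z))(1+o'_af_w(z'))}{1+o_ao'_a\Phi(z,z')}\le5
\]
with respect to the uniform law. Since $f_w$ is odd in $w$, its mean is
\begin{equation}\label{eq:mean}
\E[w_a\mid\cG]=\gamma_1\,\frac{o_az+o'_az'}{1+o_ao'_a\Phi(z,z')} .
\end{equation}
Divide the coordinates into two classes according to whether $z_j=z'_j$. Both classes have size at least $n/3$. The conditional law of $(w_{aj}z_j)_j$ is invariant under permutations within each class. So its off-diagonal second moments depend only on the classes of the two coordinates. They are $O(1/n)$, because the second moment matrix has norm at most $5$. Together with \eqref{eq:mean}, this gives for every vector $u$
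\begin{equation}\label{eq:var}
\Var(w_a\cdot u\mid\cG)=\|u\|^2+O\Big(\frac{\|u\|^2+(u\cdot z)^2+(u\cdot z')^2}{n}\Big).
\end{equation}

Put $P_t=u_t\cdot x^{(t)}$, $P'_t=u_t\cdot x'^{(t)}$ and $Q_t=1+\|u_t\|^2+P_t^2+P_t'^2$. Note that $1/(\gamma_1^2m)=O(B)$. Let $\E_t$ and $\Cov_t$ condition on $\cG$ and on the weights of the earlier layers. The density bound and \eqref{eq:mean} give $\E_tQ_t=O(B)\,Q_{t-1}$. Equations \eqref{eq:mean} and \eqref{eq:var} give
\begin{align*}
\E_tP_t&=\frac1m\sum_{a\in R_l}\frac{P_{t-1}+o_ao'_aP'_{t-1}}{1+o_ao'_a\Phi(z,z')}=P_{t-1}+O\big(\delta\sqrt{Q_{t-1}}\big),\\
\Cov_t(P_t,P'_t)&=\frac1{\gamma_1^2m^2}\sum_{a\in R_l}o_ao'_a\big(\|u_{t-1}\|^2+O(Q_{t-1}/n)\big)=O(B\delta Q_{t-1}).
\end{align*}
The first estimate also holds for $P'_t$. The product $(P_t-x_i)(P'_t-x'_i)$ starts at zero, and in conditional expectation it changes by $O(B\delta Q_{t-1})$ at step $t$. So for a constant $K_0$ depending only on $\sigma$,
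\[
\big|\E[(U_{l,i}-x_i)(U'_{l,i}-x'_i)\mid\cG]\big|\le\delta\,(K_0B)^k .
\]
Enlarging $K_0$, Lemma~\ref{lem:products} gives $\|u_k\|\le(K_0B)^k$ except with probability $2ke^{-n}$. Choose $c$ so that $(K_0B)^k\le n^{1/4}$. Then \eqref{eq:noise} holds. The moment hypothesis holds too, since $\|u_k\|\le n^{O(k)}=e^{O(\log^2n)}$ always.

For $|S|\le q$, apply Lemma~\ref{lem:flat} with $s=(x_i)_{i\in S}$ and $F=1$. By Markov's inequality, $|\E_\omega H(U)-\E_\mu x^S|\le n^{-q}/2$ for all such $S$, except with probability $O(n^{q}\cdot n^{2q}\cdot n^{-5q})$. Finally, $H(U)$ is a known polynomial in $y$ of degree at most $B$. Since $\|u_k\|_1\le n$, its coefficients have absolute sum $O(n^B)$. A $100q$-table therefore gives $\E_\omega H(U)$ to error $O(n^{-19q})$.
\end{proof}

\section{Learning a single dense layer}\label{sec:single}

We now say what is needed from the hidden distribution. Let $M_k=\E_\mu x^{\otimes k}$. Let $\Gamma_k$ be the corresponding moment tensor of the Gaussian with covariance $C$, which is a sum over pairings of products of entries of $C$. Put $\Delta_k=M_k-\Gamma_k$, so that $\kappa=\Delta_4$ is the fourth cumulant tensor. For a tensor $T$ of order four, let $\|T\|_*$ be the largest Frobenius norm obtained by contracting any one mode with a unit vector. Thus $\|T\|_*\le\|T\|_F$, and applying a matrix $M$ to one mode multiplies $\|T\|_*$ by at most $\|M\|$.

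\begin{definition}\label{def:regular}
A law $\mu$ on $\{\pm1\}^n$ is \emph{$K$-regular} if
\begin{itemize}
\item[(R1)] it is $K$-spread;
\item[(R2)] $K^{-1}I\preceq C\preceq KI$, and the off-diagonal entries of $C$ and $C^2$ are at most $n^{-1/3}$ in absolute value;
\item[(R3)] $\|M_8\|_F^2\le Kn^4$, $\|\Delta_4\|_F^2\le Kn$ and $\|\Delta_6\|_F^2\le Kn^2$;
\item[(R4)] $\|\kappa\|_*\le K$.
\end{itemize}
\end{definition}

Since $\|M_k\|_F^2=\E(x\cdot x')^k$, the first bound in (R3) implies
\begin{equation}\label{eq:rho}
\E\bar\rho^{\,k}=O(n^{-k/2})\qquad(k\le8).
\end{equation}

\begin{theorem}\label{thm:single}
For every $K$ there are an integer $q_0\ge4$ and a polynomial-time algorithm with the following guarantee. Let $\mu$ be an unknown $K$-regular law and let $W$ be random. Given any $q_0$-table for $\nu$, the algorithm outputs $W$ up to the order and signs of its columns, with probability at least $1-n^{-3}$.
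\end{theorem}

The rest of this section is the proof. We use Theorem~\ref{thm:regular} from the next section, by which $\nu$ is $K'$-regular w.o.p.\ for a constant $K'$. Fix disjoint sets of rows $R_1,\dots,R_5$ of size $m=\lfloor n/10\rfloor$, and $I,I'$ of size $\lfloor n/4\rfloor$. Let $\bar W_p$ consist of the rows in $R_p$, divided by $\sqrt m$. For odd functions $F_1,\dots,F_4$, write $\kappa[F_1,\dots,F_4]$ for their joint cumulant under $\mu$. It equals $\E F_1F_2F_3F_4$ minus the three products of covariances.

\medskip\noindent{\sc Step 0:} \emph{Round the table.}
Let $B\ge4$ be the constant chosen in Step~3, and put $q_0=2B+10$. Round the entries of degree at most $B+1$ to a grid of mesh $n^{-B-4}$ with a uniformly random shift. With probability $1-O(n^{-5})$, the result is the same as if the exact moments had been rounded. We analyze that ideal input. In it, the entry for a set $S$ depends only on the shift and the rows in $S$, so the errors create no dependence between rows. The rounding errors are $O(n^{-8})$, and they are absorbed by the error terms in Steps~1 and~2.

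\medskip\noindent{\sc Step 1:} \emph{List candidate directions.}
Let $T$ be the block $R_1\times R_2\times R_3\times R_4$ of the fourth cumulant tensor of $\nu$. For an $m\times m$ matrix $G$, put $T(G)_{cd}=\sum_{a,b}G_{ab}T_{abcd}$. Draw $n^{A_1}$ standard Gaussian matrices $G$, and list a top left singular vector $\theta\in\R^{R_3}$ of each $T(G)$. For the analysis, attach to each unit vector $\theta$ the vector
\begin{equation}\label{eq:phi}
\phi=\frac1{\gamma_1\sqrt m}\sum_{c\in R_3}\theta_c\,\E_\mu[f_c\,x]=C\bar W_3^T\theta+o(1).
\end{equation}
The error is in Euclidean norm and comes from the bound on $\|Z\|$ in Lemma~\ref{lem:rows}(d). In particular $\|\phi\|=O(1)$ w.o.p., for all $\theta$ at once. Call $\theta$ \emph{good for $j$} if $|\phi_j|\ge0.9$ and $|\phi_i|\le0.1$ for all $i\ne j$.

\begin{claim}
If the integer $A_1=A_1(K,\sigma)$ is large enough, then w.o.p.\ the list contains a good vector for every $j$.
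\end{claim}

\begin{proof}
Let $G_j=(\bar W_1e_j)(\bar W_2e_j)^T$, which has Frobenius norm one. Then
\[
T(G_j)_{cd}=\frac1m\sum_{a\in R_1,\,b\in R_2}w_{aj}w_{bj}\,\kappa[f_a,f_b,f_c,f_d].
\]
Because $x_j^2=1$, its mean over the rows in $R_1\cup R_2$ is
\[
m\gamma_1^2\,\kappa[x_j,x_j,f_c,f_d]=-2m\gamma_1^2\,\E_\mu[x_jf_c]\,\E_\mu[x_jf_d].
\]
By the Hoeffding decomposition, the deviation from this mean has second moment at most
\[
2m\gamma_1^2\,\E\,\kappa[f_a,x_j,f_c,f_d]^2+\E\,\kappa[f_a,f_b,f_c,f_d]^2 .
\]
Split each $f$ into $f^{[1]}+f^{[\ge3]}$. The terms that use only level one have second moments at most $n^{-3}\|\kappa\|_*^2$ and $n^{-4}\|\kappa\|_F^2$ respectively. All other terms have total level at least $5$, so Lemma~\ref{lem:rows}(a) and \eqref{eq:rho} bound their second moments by $O(n^{-5/2})$. By Lemma~\ref{lem:rows}(b), each deviation is $\prec n^{-5/4}$, and the matrix of deviations has Frobenius norm $o(1)$. By Lemma~\ref{lem:rows}(d), $\E_\mu[x_jf_c]-\gamma_1w_c\cdot Ce_j\prec n^{-3/4}$. Hence w.o.p.
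\begin{equation}\label{eq:rankone}
\big\|T(G_j)+\lambda(\bar W_3Ce_j)(\bar W_4Ce_j)^T\big\|_F=o(1),\qquad\lambda=2m^2\gamma_1^4=\Theta(1).
\end{equation}
Lemma~\ref{lem:rows}(b) also gives $\langle\bar W_pCe_i,\bar W_pCe_j\rangle=(C^2)_{ij}+o(1)$ w.o.p., and $(C^2)_{jj}\ge1$.

The matrix Gaussian series inequality~\cite{Tropp} states that, for $m\times m$ matrices $M_i$ and independent standard Gaussians $g_i$,
\[
\Pr\Big[\big\|\textstyle\sum_i g_iM_i\big\|\ge t\Big]\le2m\,e^{-t^2/2v},\qquad
v=\max\Big(\big\|\sum_iM_iM_i^T\big\|,\big\|\sum_iM_i^TM_i\big\|\Big).
\]
For $T(G)$ we have $v\le\|T\|_*^2\le K'^2$. So the symmetric set $\mathcal K=\{G:\|T(G)\|\le2K'\sqrt{\log n}\}$ has Gaussian measure at least $1/2$. Fix a small constant $\epsilon$ and put $t=2K'\sqrt{\log n}/\epsilon$. By symmetry of $\mathcal K$,
\[
\Pr[G\in tG_j+\mathcal K]=e^{-t^2/2}\,\E\big[\mathbf 1_{\mathcal K}(G)\cosh(t\langle G,G_j\rangle)\big]\ge\tfrac12\,n^{-2K'^2/\epsilon^2}.
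\]
For large $A_1$, this event occurs w.o.p.\ for some $G$ in the list. For that $G$ we have $\|T(G)/t-T(G_j)\|\le\epsilon$. By \eqref{eq:rankone}, $\theta$ is within $O(\epsilon)$ of $\pm\theta^*$, where $\theta^*=\bar W_3Ce_j/\|\bar W_3Ce_j\|$. Coordinate $j$ of $C\bar W_3^T\theta^*$ is at least $1-o(1)$, and by (R2) the other coordinates are $o(1)$. For small $\epsilon$, \eqref{eq:phi} shows that $\theta$ is good for $j$.
\end{proof}

\noindent{\sc Step 2:} \emph{Turn candidates into probes.}
A function $g$ on $\{\pm1\}^n$ is a \emph{probe} for the signed node $\varepsilon x_j$, where $\varepsilon=\pm1$, if
\[
|g|\le\log^2n\qquad\text{and}\qquad\big\|\E_w[g(w)w]-\varepsilon e_j\big\|\le n^{-1/3}.
\]
To see where probes come from, suppose that $t\phi_j=\pi/2$. Then $\sin(t\,w\cdot\phi)$ equals $w_j$ times a function of the other coordinates, so it is uncorrelated with every $w_i$, $i\ne j$.

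For a candidate $\theta$, define the \emph{score} of a row $w$ by
\[
s(w)=\frac1{\gamma_1^2\sqrt m}\sum_{c\in R_3}\theta_c\,\E_\mu[f_cf_w].
\]
For $a\in R_5\cup I\cup I'$, the value $s(w_a)$ can be computed from the table. We claim that for a fresh row $w$,
\begin{equation}\label{eq:score}
s(w)-w\cdot\phi\prec n^{-1/2}.
\end{equation}
The difference is $O(\sqrt n)$ times
\[
\E_\mu[(u\cdot x)f_w^{[3]}]+\E_\mu[(u\cdot x)f_w^{[\ge5]}]+\sum_c\theta_c\,\E_\mu[f_c^{[\ge3]}f_w^{[\ge3]}],
\]
where $u=\gamma_1\sum_c\theta_cw_c$ has norm $O(1)$. The first term has second moment at most $\gamma_3^2\|M_4(u,\cdot,\cdot,\cdot)\|_F^2$. This is $O(n^{-2})$, because $\|M_4\|_*\le\|\kappa\|_*+3\|C\|\|C\|_F=O(\sqrt n)$. The second term is $\prec n^{-5/4}$ by Lemma~\ref{lem:rows}(d). In the third, each expectation has total level $6$ and is $\prec n^{-3/2}$, while $\|\theta\|_1\le\sqrt n$. This proves \eqref{eq:score}.

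From now on, condition on the shift, the Gaussian matrices and the rows in $R_1,\dots,R_4$. Outside an event of probability $n^{-\omega(1)}$, we have $|s(w)-w\cdot\phi|\le n^{-0.46}$ w.o.p.\ over $w$, for every candidate. For each multiple $t$ of $1/n$ in $[0,2]$, compute
\[
\hat\chi(t)=\frac1m\sum_{a\in R_5}\cos(ts(w_a)),\qquad
\hat\zeta(t)=\frac1m\sum_{a\in R_5}s(w_a)\sin(ts(w_a)).
\]
Since $w\cdot\phi$ is subgaussian, these are w.o.p.\ within $n^{-0.45}$ of $\chi(t)=\prod_i\cos(t\phi_i)$ and $\zeta(t)=-\chi'(t)$ respectively. Let $t$ be the first grid point with $\hat\chi(t)\le n^{-0.4}$. \emph{Accept} the candidate if this point exists and $\hat\zeta(t)\ge1/\log n$, and in that case set
\[
g(w)=\frac{\pi\sin(ts(w))}{2t\,\hat\zeta(t)} .
\]

\begin{claim}
W.o.p., every accepted candidate gives a probe, and every candidate that is good for $j$ is accepted and gives a probe for $x_j$ or $-x_j$.
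\end{claim}

\begin{proof}
Suppose $t$ exists. The function $\chi$ is $\|\phi\|$-Lipschitz and is at least $n^{-0.4}/2$ at the earlier grid points. So $\chi>0$ on $[0,t]$, and therefore $t|\phi_i|<\pi/2$ for all $i$. Also $\chi(t)\le2n^{-0.4}$. Let $j$ maximize $|\phi_j|$, and put
\[
\Pi=\prod_{i\ne j}\cos(t\phi_i),\qquad
\psi_i=\E_w[w_i\sin(t\,w\cdot\phi)]=\chi(t)\tan(t\phi_i).
\]
Then $\zeta(t)=\sum_i\phi_i\psi_i$, and all terms of this sum are nonnegative.

We have $|\psi_i|\le2|\phi_i|\Pi$, so $\zeta(t)\le2\|\phi\|^2\Pi$. If the candidate is accepted, it follows that $\Pi=\Omega(1/\log n)$. Let $\tilde O$ hide powers of $\log n$. Then $\cos(t\phi_j)=\chi(t)/\Pi=\tilde O(n^{-0.4})$, so $t|\phi_j|=\pi/2-\tilde O(n^{-0.4})$ and $t=\Omega(1)$. For $i\ne j$ we have $\cos(t\phi_i)\ge\Pi$, so $|\psi_i|\le2|\phi_i|\chi(t)/\Pi$. Hence
\[
\|\psi-\psi_je_j\|=\tilde O(n^{-0.4}),\qquad|\psi_j|=\frac{2t\,\zeta(t)}{\pi}+\tilde O(n^{-0.4}).
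\]
By Bessel's inequality, $\E_w[w\sin(ts(w))]$ is within $n^{-0.45}$ of $\psi$. Since also $|g|=O(\log n)$, the function $g$ is a probe for $\sgn(\phi_j)x_j$.

Now let the candidate be good for $j$. Then $\chi$ vanishes at $\pi/(2|\phi_j|)<2$, so $t$ exists. As $\cos z\ge e^{-z^2}$ for $|z|\le1$, we have $\Pi\ge e^{-4\|\phi\|^2}=\Omega(1)$. Thus $\cos(t\phi_j)=o(1)$ and $\zeta(t)\ge\phi_j\psi_j=|\phi_j\sin(t\phi_j)|\,\Pi=\Omega(1)$. So the candidate is accepted.
\end{proof}

\noindent{\sc Step 3:} \emph{Compute moments of the probed nodes.}
Condition on all rows outside $I$, so that the probes are fixed functions. Split $I$ into $B$ nearly equal blocks $I_l$. For a probe $g$ of $\varepsilon x_j$, put
\[
U_{l,g}=\frac1{\gamma_1|I_l|}\sum_{a\in I_l}g(w_a)\,y_a .
\]
We apply Lemma~\ref{lem:flat}, with $\cG$ generated by $x,x'$ and the outputs outside $I$. The blocks are independent given $\cG$. Put $u(x)=\E_w[gf_w(x)]/\gamma_1$ and $\Phi^g(x,x')=\E_w[g^2f_w(x)f_w(x')]$. The error $\xi=U_{l,g}-\varepsilon x_j$ satisfies
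\begin{equation}\label{eq:probe}
\E[\xi\xi'\mid\cG]=(u(x)-\varepsilon x_j)(u(x')-\varepsilon x'_j)+\frac{\gamma_1^{-2}\Phi^g(x,x')-u(x)u(x')}{|I_l|}.
\end{equation}
Here $u(x)-\varepsilon x_j=z\cdot x+\gamma_1^{-1}\E_w[gf_w^{[\ge3]}(x)]$ for a vector $z$ with $\|z\|\le n^{-1/3}$. For each fixed even $p$, let $w_1,\dots,w_p$ be independent rows. Cauchy--Schwarz and Lemma~\ref{lem:kernel}(b) give
\begin{align*}
\E_x(z\cdot x)^p&\le\|z\|^p\|M_p\|_F=\tilde O(n^{-p/12}),\\
\E_x\big(\E_w[gf_w^{[\ge3]}]\big)^p&=\E_{w_1,\dots,w_p}\Big[\prod_ig(w_i)\;\E_x\prod_if_{w_i}^{[\ge3]}\Big]\le\|g\|_\infty^p\big(\E\,\Phi_{\ge3}^p\big)^{1/2}=\tilde O(n^{-3p/4}),\\
\E_{x,x'}(\Phi^g)^p&=\E_{w_1,\dots,w_p}\Big[\prod_ig(w_i)^2\Big(\E_x\prod_if_{w_i}\Big)^2\Big]\le\|g\|_\infty^{2p}\,\E\,\Phi^p=\tilde O(n^{-p/2}).
\end{align*}
So $u(x)-\varepsilon x_j\prec n^{-1/12}$ and $\Phi^g\prec n^{-1/2}$. The right side of \eqref{eq:probe} is $\prec n^{-1/6}$, which proves \eqref{eq:noise}.

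Take $r=16A_1+96$ and $B=2r+2$. Lemma~\ref{lem:flat} with $D=2$ and $F=1$ estimates the correlation of the signed nodes of any two probes. With $D=1$ and $F=y_a$, it estimates the correlation of a signed node with $y_a$, for any $a\notin I$. Each estimate is the mean of a known polynomial in $y$, of degree at most $B+1$ and absolute coefficient sum $O(n^B)$. Rounding therefore changes it by $O(n^{-4})$. There are $O(n^{2A_1+1})$ estimates. By Markov's inequality, all are accurate to $n^{-3}$ except with probability $O(n^{2A_1+7-r/8})=O(n^{-5})$. Repeat the step with $I'$ in place of $I$ to cover the rows $a\in I$.

\medskip\noindent{\sc Step 4:} \emph{Regress and round.}
By (R2), two probes belong to the same node exactly when their estimated correlation exceeds $1/2$ in absolute value. Keep one probe from each class. By Steps~1 and~2, this leaves one probe for each hidden node. Up to one common relabeling of $x$, we now know $C$ and all the vectors $\E[y_ax]$ to entrywise error $n^{-3}$. So we know
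\[
C^{-1}\E[y_ax]=\gamma_1w_a+C^{-1}Z_a
\]
to error $O(n^{-2})$. Coordinate $j$ of $C^{-1}Z_a$ is $\E_\mu[(C^{-1}e_j\cdot x)f_a^{[\ge3]}]$, which is $\prec n^{-3/4}$ by (R2) and Lemma~\ref{lem:rows}(d). Since $\gamma_1=\Theta(n^{-1/2})$, taking signs gives every row $w_a$. This proves Theorem~\ref{thm:single}. \qed

\section{Correlations in a dense multilayer net}\label{sec:corr}

The list in Step~1 has size exponential in $\|\kappa\|_*^2\log n$. So we cannot afford bounds that lose even a constant factor per layer. They do not: a layer multiplies the $k$-th cumulant of its input by $\alpha^k$, applies a matrix whose products grow slowly, and adds a bounded new term.

\begin{theorem}\label{thm:regular}
The uniform law is $O(1)$-regular. For every $K$ there is $K'$ such that, if the top layer is $K$-regular and $\ell\le n^{O(1)}$, then w.o.p.\ the law of every layer is $K'$-regular.
\end{theorem}

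\begin{proof}
Let $\mu$ and $\nu$ be the laws of consecutive layers. Quantities without a superscript refer to $\mu$. Each step is proved for all layers before the next step begins. Its constants depend only on $K$ and on the earlier steps.

\medskip\noindent{\sc Step 1:} \emph{Overlaps.}
Symmetry is inherited because $\sigma$ is odd. By Lemma~\ref{lem:kernel}(c), two independent trajectories have $|\rho|\le\delta$ at all layers, except with probability $e^{-\Omega(\log^2n)}$ over weights and samples. Markov's inequality gives (R1).

Put $m_k=n^{-k/2}\|M_k\|_F^2=\E(\sqrt n\rho)^k$ for even $k\le8$. These are bounded at the top layer by (R3). An entry of $M_k^\nu$ with distinct indices is $\alpha^kM_k(v_{a_1},\dots,v_{a_k})$ plus an orthogonal remainder of total level at least $k+2$. Its second moment is $\alpha^{2k}n^{-k/2}m_k+O(\delta^{k+2})$. An entry with a repeated index is an entry of $M^\nu_{k-2}$. Lemma~\ref{lem:rows}(c) gives, w.o.p.,
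\[
m_k^\nu\le\tfrac12m_k+1+k^2m^\nu_{k-2},\qquad m_0^\nu=1 .
\]
By induction on $k$, these quantities are bounded uniformly over the layers. In particular \eqref{eq:rho} holds at every layer.

\medskip\noindent{\sc Step 2:} \emph{Covariance.}
Suppose $\|C\|=O(1)$. For $a\ne b$,
\[
C^\nu_{ab}=\alpha^2(VCV^T)_{ab}+\alpha(VZ^T+ZV^T)_{ab}+\E_\mu[f_a^{[\ge3]}f_b^{[\ge3]}].
\]
By Lemma~\ref{lem:rows}, the last term is $\prec n^{-3/2}$, $\|Z\|=o(1)$ w.o.p., and $v_a^TCv_a-1\prec n^{-1/2}$. So w.o.p.
\begin{equation}\label{eq:cov}
C^\nu=\alpha^2VCV^T+(1-\alpha^2)I+E,\qquad\|E\|=o(1).
\end{equation}
This gives $C^\nu\succeq I/3$. Unroll \eqref{eq:cov} up to the top layer and use Lemma~\ref{lem:products}. We get $\|C^\nu\|\le O(K)\sum_{t\ge0}(1.1\alpha)^{2t}$, where $1.1\alpha\le0.88$. This bound does not depend on the constant in the assumption $\|C\|=O(1)$, so induction down the layers closes.

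For $a\ne b$, Lemma~\ref{lem:rows}(d) gives $C^\nu_{ab}\prec n^{-1/2}$. Also $((C^\nu)^2)_{ab}=C^\nu_{ab}+\E_\mu[Ff_b]$, where $F=\sum_{c\ne b}C^\nu_{ac}f_c$. The function $F$ does not depend on $w_b$, and $\E_\mu F^2\le\|C^\nu\|^3$ by Jensen's inequality. So this entry is $\prec n^{-1/2}$ as well, and (R2) follows.

\medskip\noindent{\sc Step 3:} \emph{Frobenius norms.}
Let $k\in\{4,6\}$. An entry of $\Delta^\nu_k$ with distinct indices is $\alpha^k\Delta_k(v_{a_1},\dots,v_{a_k})$ plus an orthogonal remainder of total level at least $k+2$. By \eqref{eq:rho}, its second moment is $\alpha^{2k}n^{-k}\|\Delta_k\|_F^2+O(n^{-k/2-1})$.

For repeated indices, every symmetric law on $\{\pm1\}^n$ satisfies
\begin{equation}\label{eq:repeat}
\Delta_k(a,a,\mathbf b)=\Delta_{k-2}(\mathbf b)-\sum_{i\ne j}C_{ab_i}C_{ab_j}\,\Gamma_{k-4}(\mathbf b_{-i,-j}).
\end{equation}
Here $\mathbf b$ is any tuple of $k-2$ indices, $\mathbf b_{-i,-j}$ omits positions $i$ and $j$, $\Delta_2=0$ and $\Gamma_0=1$. So when $\|C\|=O(1)$, the entries with a repeated index have sum of squares $O(n\|\Delta_{k-2}\|_F^2+n^{k/2-1})$. Apply this to $\nu$ and use Lemma~\ref{lem:rows}(c). First for $k=4$ and then for $k=6$, we get w.o.p.
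\[
\|\Delta^\nu_k\|_F^2\le\tfrac12\|\Delta_k\|_F^2+O(n^{k/2-1}).
\]
This proves (R3). For the uniform law, $C=I$, $\kappa=-2\sum_ie_i^{\otimes4}$, and $\Delta_k$ vanishes on distinct indices. So it is regular by \eqref{eq:repeat} and Hoeffding's inequality.

\medskip\noindent{\sc Step 4:} \emph{The norm $\|\kappa\|_*$.}
We show that w.o.p.
\begin{equation}\label{eq:cum}
\kappa^\nu=\alpha^4V^{\otimes4}\kappa+N,\qquad\|N\|_*=O(1),
\end{equation}
using only (R1)--(R3). Unrolling \eqref{eq:cum} then gives $\|\kappa^\nu\|_*\le O(1)\sum_t(1.1\alpha)^{4t}=O(1)$, which is (R4).

Keeping only the entries in which two given modes have equal indices does not increase $\|\cdot\|_*$. Indeed, this operation is the average result of applying one random diagonal sign matrix to both modes. So restricting a tensor to any pattern of equal and unequal indices costs only a constant factor. Let $\cP$ keep the entries with four distinct indices. Then
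\[
N=(1-\cP)\kappa^\nu-\alpha^4(1-\cP)V^{\otimes4}\kappa+\cP(\kappa^\nu-\alpha^4V^{\otimes4}\kappa).
\]

\emph{First term.} By \eqref{eq:repeat}, $\kappa^\nu_{aabc}=-2C^\nu_{ab}C^\nu_{ac}$. These are the entries obtained by applying $C^\nu$ to two modes of $-2\sum_ae_a^{\otimes4}$. Summing over the patterns, the first term has norm $O(\|C^\nu\|^2)$.

\emph{Second term.} Its squared Frobenius norm is at most $6\|V\|^4\sum_a\|\kappa(v_a,v_a,\cdot,\cdot)\|_F^2$. By \eqref{eq:repeat}, $\sum_i\kappa(e_i,e_i,\cdot,\cdot)=-2C^2$. Hence
\[
\E\|\kappa(v_a,v_a,\cdot,\cdot)\|_F^2\le n^{-2}\big(4\|C^2\|_F^2+2\|\kappa\|_F^2\big)=O(1/n).
\]
Lemma~\ref{lem:rows}(c), applied to each matrix entry, shows that the sum over $a$ is $O(1)$ w.o.p.

\emph{Third term.} Expand $\kappa[f_a,f_b,f_c,f_d]$ using $f=f^{[1]}+f^{[3]}+f^{[\ge5]}$. The part with levels $(1,1,1,1)$ is the entry of $\alpha^4V^{\otimes4}\kappa$. The parts of total level at least $8$ have second moment $O(n^{-4})$. By Lemma~\ref{lem:rows}(c), they form a tensor of Frobenius norm $O(1)$ w.o.p. Only the levels $(3,1,1,1)$ and their permutations remain.

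Let $Y_{aijk}=\gamma_3w_{ai}w_{aj}w_{ak}$ for distinct $i,j,k$, and $Y_{aijk}=0$ otherwise. Then $f_a^{[3]}=\frac16\langle Y_a,x^{\otimes3}\rangle$, so
\[
\kappa[f_a^{[3]},f_b^{[1]},f_c^{[1]},f_d^{[1]}]=\tfrac{\alpha^3}6\,\langle\Lambda,\;Y_a\otimes v_b\otimes v_c\otimes v_d\rangle ,
\]
where $\Lambda_{ijkpqr}=\kappa[x_ix_jx_k,x_p,x_q,x_r]$. The tensor $\Lambda$ is $M_6$ minus three permuted copies of $M_4\otimes C$. Substitute $M_k=\Gamma_k+\Delta_k$. By (R3), the terms containing $\Delta_4$ or $\Delta_6$ have squared Frobenius norm $O(n^2)$. Their contribution to an entry has second moment $O(\gamma_3^2\cdot n^{-3}\cdot n^2)=O(n^{-4})$, so they again form a tensor of Frobenius norm $O(1)$.

Of the fifteen pairings in $\Gamma_6$, nine cancel. The other six match $\{i,j,k\}$ to $\{p,q,r\}$, and they contribute $\alpha^3\langle Y_a,Cv_b\otimes Cv_c\otimes Cv_d\rangle$. This is $\alpha^3Y$ with $VC$ applied to three modes, so it suffices to show $\|Y\|_*=O(1)$. For the first mode, the Gram matrix $(\langle Y_a,Y_b\rangle)_{ab}$ has diagonal entries at most $6$ and off-diagonal entries $\prec n^{-3/2}$. So its norm is $O(1)$. Contracting any other mode with a unit vector $u$ gives squared Frobenius norm
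\[
\gamma_3^2\sum_a\sum_{j\ne k}(w_a\cdot u-w_{aj}u_j-w_{ak}u_k)^2\le3\gamma_3^2\big(n^2\|W\|^2+2n^2\big)=O(1).
\]
This proves \eqref{eq:cum}.
\end{proof}

\section{Learning layer by layer}\label{sec:layerwise}

One use of Theorem~\ref{thm:decode} crosses only a small multiple of $\log n$ layers. Repeated uses need larger tables and cross fewer layers each time, but the total distance is a divergent series.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\mu_i$ be the law of $h^{(i)}$ given the weights. It does not depend on $W_1,\dots,W_i$. By Theorem~\ref{thm:regular}, all the $\mu_i$ are $K'$-regular w.o.p. Take $q_0$ from Theorem~\ref{thm:single} for this $K'$, and put
\[
q_j=100^jq_0,\qquad k_j=\lfloor c\log n/\log q_j\rfloor .
\]
The series $\sum_j1/\log q_j$ diverges like the harmonic series. So there is a constant $J=e^{O(A)}$ with $k_0+\dots+k_{J-1}\ge A\log n$. By Hoeffding's inequality, $n^{2q_J+1}$ samples give a $q_J$-table for $\mu_0$ w.o.p.

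Suppose $W_1,\dots,W_i$ are known, where $i<\min(\ell,\lfloor A\log n\rfloor)$. Starting at layer $i$ and moving down, cut these matrices into consecutive stretches numbered $0,\dots,J-1$, where stretch $j$ has length at most $k_j$ and may be empty. Apply Theorem~\ref{thm:decode} to the stretches from the bottom up. Stretch $j$ turns a $q_{j+1}$-table at its lower end into a $q_j$-table at its upper end. We obtain a $q_0$-table for $\mu_i$, and Theorem~\ref{thm:single} then gives $W_{i+1}$.

The labeling of layer $i+1$ that is returned may depend on the weights. To remove this dependence, the algorithm composes it with a fresh uniformly random signed permutation. The result is uniform and independent of everything before it. Until its first failure, the run can therefore be coupled with one in which the hidden layers are relabeled at random in advance and the algorithm finds exactly those labels. Such a relabeling preserves regularity and the distribution of the weights, so both theorems apply.

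Each round fails with probability $O(n^{-3})$, and there are $O(\log n)$ rounds. The total running time is $n^{O(q_J)}$.
\end{proof}

\section{Moments cannot see past logarithmic depth}\label{sec:lower}

The argument is a coupling version of the overlap contraction in~\cite{DGKP}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Pass two inputs through the $k$ shared layers, and average over the weights. At each layer, given the inputs, the pairs $(y_a,y'_a)$ are independent with law $(1+\Phi\,y_ay'_a)/4$. The value of $\Phi$ depends only on the input overlap. So the overlap is a Markov chain, and given its final value the output pair is uniform among pairs with that overlap.

Two different overlaps differ by at least $2/n$, which is much larger than $\delta^3$. So Lemma~\ref{lem:kernel}(b) gives $|\Phi(\rho)-\Phi(\tilde\rho)|\le0.7|\rho-\tilde\rho|$ for overlaps in $[-\delta,\delta]$. Couple two copies of the chain by coupling the signs $y_ay'_a$ monotonically. While both stay in $[-\delta,\delta]$, which they do w.o.p., their expected distance shrinks by a factor $0.7$ per step. If both start in this interval, they differ after $k$ steps with probability at most $n\,0.7^k+n^{-\omega(1)}$.

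Let $\nu,\tilde\nu$ be the output laws of the two nets, and expand $\E(\E_\nu y^S-\E_{\tilde\nu}y^S)^2$. Each of the four terms is the expectation of the same function of the final overlap, and that function is bounded by one. The terms differ only in the law of the overlap at layer $k$. That overlap lies in $[-\delta,\delta]$ w.o.p. For two samples from one net this is Lemma~\ref{lem:kernel}(c). For samples from different nets, the two vectors are independent and uniform once the upper weights are averaged out. Hence
\[
\E(\E_\nu y^S-\E_{\tilde\nu}y^S)^2\le4n\,0.7^k+n^{-\omega(1)}=O(n^{1-5q}).
\]
Markov's inequality and a union bound over the $O(n^q)$ sets $S$ prove the first assertion. The second follows because the moments of the first net are independent of the matrix $W_{k+1}$ of the second.
\end{proof}

\section{Conclusions}

For random nets, layerwise learning needs neither sparsity nor an encoder. It is enough that hidden moments can be decoded, and this remains possible through $O(\log n)$ layers even when hidden values are lost.

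Three questions remain open. The exponent of our running time is far too large for practice, and it is natural to ask for time $\mathrm{poly}(n)\,2^{O(\ell)}$. Our analysis uses exact recovery of each layer, so real-valued weights would need a new argument. Finally, Theorem~\ref{thm:lower} concerns only algorithms based on bounded-degree moments. We have not shown that every efficient algorithm fails at depth $\omega(\log n)$.

\appendix
\section{Properties of random rows}

\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
(a) Let $s$ be a sum of $n$ uniform signs. Then $\alpha=\E[s\,\sigma(s)]/\sqrt n$. By the central limit theorem this tends to a positive limit, which is at most $\sqrt{2/\pi}<0.8$. The level weights $\tau_l=\binom nl\gamma_l^2$ sum to at most one, which bounds $\gamma_3$.

(b) We first show that
\begin{equation}\label{eq:top}
\tau_{n-1},\ \tau_{n-3}=O(n^{-2}).
\end{equation}
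For $\sigma=\sgn$, the gate is the majority of $n+1$ signs, averaged over the last sign. By the formula for the Fourier coefficients of majority~\cite[Section 5.3]{OD}, $|\gamma_l|$ is proportional to $\binom{n/2}{(l-1)/2}\big/\binom n{l-1}$ for odd $l$. Hence $|\gamma_{n-1}|=|\gamma_3|=O(n^{-3/2})$ and $|\gamma_{n-3}|=|\gamma_5|=O(n^{-5/2})$, which gives \eqref{eq:top}. For the logistic gate, each discrete derivative in three distinct coordinates is $O(n^{-3/2})$. So $\sum_l\binom l3\tau_l=O(1)$, which again gives \eqref{eq:top}.

Let $P_l$ be the average of $x^Sx'^S$ over $|S|=l$. Then $\Phi_J=\sum_{l\in J}\tau_lP_l$ and $|P_{n-l}|=|P_l|$. We claim that for every fixed $k\ge1$,
\begin{equation}\label{eq:kraw}
P_l=O(\bar\rho^{\,k})\qquad\text{uniformly for }k\le l\le n-k .
\end{equation}
We may assume $0\le\rho\le1/2$ and $l\le n/2$. Let $j=n(1-\rho)/2$ be the Hamming distance. The Krawtchouk recurrence is
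\[
(n-l)P_{l+1}=n\rho P_l-lP_{l-1}.
\]
It gives $P_l=O(\bar\rho^{\,l})$ for fixed $l$. For $l\le j$ it also gives $|P_{l+1}|\le\max(|P_l|,|P_{l-1}|)$. This proves \eqref{eq:kraw} when $l\le j$. If $j<l\le n/2$, note that $P_l=\E(-1)^{|S\cap S'|}$ for independent uniform sets of sizes $l$ and $j$. This is symmetric in $l$ and $j$. So the previous case applies with the two exchanged and with overlap $1-2l/n\le\rho$.

For $k\in\{1,3,5\}$, the only odd levels in $[k,n]$ that \eqref{eq:kraw} can miss are $n-1$ and $n-3$. By \eqref{eq:top} they contribute $O(n^{-2}\bar\rho)=O(\bar\rho^{\,5})$. Since $\bar\rho\le2$, this proves (b).

(c) The signs $y_ay'_a$ are independent with mean $\Phi(x,x')$, and $|\Phi|\le0.7\delta$ by (a) and (b). Apply Hoeffding's inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rows}]
The factors of a basic term are independent, and the factor for $S$ has second moment
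\begin{equation}\label{eq:replica}
\E_{x,x'}\Big[F_S(x)F_S(x')\prod_{a\in S}\Phi_{J_a}(x,x')\Big].
\end{equation}
Part (a) follows from Lemma~\ref{lem:kernel}(b), H\"older's inequality and $\bar\rho\le2$.

(b) Fix a large constant $D$, and let $X_D$ be obtained from $X$ by deleting the levels in $[D,n-D]$ from every $f_a$. Always $|\Phi_J|\le1$. By \eqref{eq:kraw}, \eqref{eq:replica} and Cauchy--Schwarz, $\E(X-X_D)^2\le n^{O(1)}\,O(\delta^D)$, where the power of $n$ does not depend on $D$. So this error can be made smaller than any prescribed inverse power of $n$.

The statistic $X_D$ is a polynomial of bounded degree $D'$ in the entries $w_{ai}$ and the row parities $\prod_iw_{ai}$. These variables are $n$-wise independent. So each fixed even moment of $X_D$ is the same as for fully independent signs, and Bonami's inequality $\|X_D\|_p\le(p-1)^{D'/2}\|X_D\|_2$ applies~\cite[Chapter 9]{OD}. Markov's inequality, with first $D$ and then $p$ large, gives $X\prec s$.

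(c) By (b), w.o.p.\ we may replace every $X^2$ by $\min(X^2,n^{0.1}s^2)$. The truncated sum has mean at most $n^rs^2$, and one row changes it by at most $rn^{r-0.9}s^2$. By the bounded differences inequality, it exceeds its mean by $n^{r-0.3}s^2$ with probability $e^{-\Omega(n^{0.2})}$.

(d) By \eqref{eq:replica} and Cauchy--Schwarz, $\E_\mu[Ff_w^{[\ge k]}]$ has second moment at most $(\E\,\Phi_{\ge k}^2)^{1/2}=O(\delta^k)$. Now apply (b). The level-one part of $\E_\mu[Ff_w]$ is $\gamma_1w\cdot\E_\mu[Fx]$, and $\|\E_\mu[Fx]\|\le\|C\|^{1/2}$. So it is $\prec n^{-1/2}$.

Finally, $\E\|Z_a\|^2=n\,\E[\rho\,\Phi_{\ge3}]=O(n\delta^4)$. Applying (b) to each coordinate gives $\|Z_a\|\prec n^{-1/2}$. For $b\ne a$, the first assertion with $F$ proportional to $Z_b\cdot x$ gives $Z_a\cdot Z_b\prec n^{-5/4}$. Hence $\|ZZ^T\|\prec n^{-1/4}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:products}]
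The matrix deviation inequality~\cite{LMPV}, applied to the image of the unit ball under a fixed matrix $M$, states that with probability at least $1-2e^{-u^2}$,
\[
\|WM\|\le\sqrt n\,\|M\|+O(\|M\|_F+u\|M\|).
\]
Take $M=I$ and $u=\sqrt n$ for the first assertion. For the second, take $u=\log n$ and apply the inequality to $M$ and to each of its columns. W.o.p.,
\[
\|VM\|_F\le1.01\|M\|_F,\qquad\|VM\|\le1.01\|M\|+O(\|M\|_F/\sqrt n).
\]
By induction, a product of $t$ factors has Frobenius norm at most $1.01^t\sqrt n$ and spectral norm $O((t+1)1.01^t)=O(1.1^t)$.
\end{proof}

\end{document}
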